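\documentclass[letter, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\disc}{\operatorname{disc}}

\title{\LARGE \bf Tensor Laplacian Dynamics without Detailed Balance: Global Convergence and Sparse Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field closure of a continuous-time Markov chain with memory is a nonlinear Laplacian system on $n$ nodes, defined by a rate tensor of order $m\ge3$. Its positive trajectories are known to converge under detailed balance and strong connectivity. We replace detailed balance by a weaker set of inequalities at one positive equilibrium, and under them give a necessary and sufficient condition for convergence of all positive trajectories. For $m=3$, an irreducible Metzler Jacobian at that single point suffices. We then consider exponentially stable systems whose rates are all positive and comparable. Convergence of all positive trajectories survives perturbations of small discrepancy, with a margin independent of $n$. As an application, it survives, with high probability, keeping each directed hyperedge only with probability $p\ge D_0/n$, for a constant $D_0$. Convergence from the whole closed simplex has a sharp threshold at $p=(\ln n)/n$.
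\end{abstract}

\section{Introduction}

Markov chains that remember their last $m-1$ states describe diffusion on directed hypergraphs, but they live on $n^{m-1}$ histories. Replacing the law of the history by a product gives a polynomial system of dimension $n$ \cite{wu,cui}. This system can have many equilibria, so its long-time behavior is not settled by Perron--Frobenius theory. In continuous time, Cui, Wang, Jard\'on-Kojakhmetov, Johansson and Cao \cite[Theorem 2]{cui} obtain global convergence from detailed balance and a strongly connected interaction graph. Zhang et al.\ \cite{zhang} treat non-uniform hypergraphs under the same balance condition and add local perturbation bounds. Detailed balance, however, imposes exact equalities between rates and requires a reverse for every hyperedge.

Two bodies of work go beyond it. \emph{Reaction network theory} applies because the closure is a mass-action system. The Global Attractor Conjecture for complex-balanced systems \cite{horn}, for which Craciun proposed a proof \cite{craciun}, has been established in recent preprints. These are due to OpenAI \cite{oai1}, to Lv et al.\ \cite{lv}, and to Shah and Guo; see \cite{liu} for an account. Weakly reversible systems are moreover permanent \cite{oai2}. All these results need weak reversibility, and those on convergence need a balance condition. \emph{Order and contraction methods} cover systems that are cooperative everywhere \cite{mier}, Metzler Laplacian tensors \cite{cuilap}, and discrete-time chains that are $p$-majorizing \cite{sab} or have a small ergodicity coefficient \cite{fasino}.

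In this work, we use mass conservation in place of balance: a lower bound on the state that keeps improving must end at an equilibrium. \textbf{The paper makes three contributions.}
1. We introduce \emph{inflow dominance}, a finite set of inequalities at one positive equilibrium. Under it we characterize convergence of all positive trajectories and find the exact basin of attraction (Theorem~\ref{thm:main}). This contains the theorem of \cite{cui}. It also covers an open set of tensors, systems that no complex-balanced network generates, and every irreducible chain with memory whose stationary law is a power of its marginal.
2. For an exponentially stable reference tensor with positive and comparable entries, we show that every nonnegative tensor close to it in discrepancy has an equilibrium attracting all positive states (Theorem~\ref{thm:robust}). The margin does not depend on $n$, and most hyperedges may be removed. The reference may be detailed or complex balanced.
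3. We apply this to random subhypergraphs of such a reference, down to a bounded mean number of heads per tail, where weak reversibility fails. We also find the limiting probability of convergence from the closed simplex (Theorem~\ref{thm:random}).

Our proofs do not use the preprints \cite{oai1,lv,liu,oai2}.

\textbf{Notation:} Throughout, $n\ge2$, $m\ge3$ and $\V=\{1,\dots,n\}$. The simplex of probability vectors is $\Delta$, and $\Delta^\circ$ is its positive part. We write $e_i$ for a unit vector, $\one_S$ for the indicator of $S$, and $x|_S$ for $x$ with its entries outside $S$ set to zero. For a tuple $K=(k_1,\dots,k_s)$, put $x_K=x_{k_1}\cdots x_{k_s}$ and $\partial_K=\partial_{k_1}\cdots\partial_{k_s}$. The letter $I$ always denotes a tuple of length $m-2$. Finally, $\|x\|:=n\|x\|_\infty\ge\|x\|_1$.

\section{Preliminaries on Tensors and Laplacian Dynamics}

\subsection{Rate Tensors and the Closed System}

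Let $\R=[r_{i_1\cdots i_m}]$ be a nonnegative tensor. A positive entry is a hyperedge with head $i_1$ and ordered tail $(i_2,\dots,i_m)$; nodes may repeat. The \emph{chain with memory} jumps from the history $(i_2,\dots,i_m)$ to $(i_1,\dots,i_{m-1})$ at rate $r_{i_1\cdots i_m}$. With $\rho_{iI}=\sum_h r_{hiI}$, its closure \cite{cui} is
\begin{equation}\label{eq:lap}
\dot x_i=f_i(x):=g_i(x)-x_i\lambda_i(x),
\end{equation}
where
\[
g_i(x)=\sum_{j,I}r_{ijI}x_jx_I,\qquad \lambda_i(x)=\sum_I\rho_{iI}x_I .
\]
The field $f$ is homogeneous of degree $m-1$ and $\one^\top f=0$. Rescaling the state and time, we may therefore work on $\Delta$.

The \emph{interaction graph} $\mathcal G_R$ has an edge $j\to i$ if some $r_{ijI}>0$. \emph{Detailed balance} at $x^*>0$ means
\begin{equation}\label{eq:db}
r_{ijI}x_j^*=r_{jiI}x_i^*\qquad\text{for all } i,j,I .
\end{equation}
As a reaction, the hyperedge $(i,j,I)$ turns the multiset $\{j,I\}$ into $\{i,I\}$ with flux $r_{ijI}x_jx_I$. \emph{Complex balance} at $x^*$ means that the total fluxes into and out of each multiset agree at $x^*$. \emph{Weak reversibility} means that each reaction lies on a directed cycle of reactions.

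\subsection{Closed Sets and Supports}

We need a standard fact (cf.\ \cite{volpert}) for a slightly larger class of systems. Consider
\begin{equation}\label{eq:pos}
\dot z_i=a_i(z)-z_ib_i(z),\qquad \one^\top\dot z=0,
\end{equation}
where $a_i,b_i$ are polynomials and $a_i$ has nonnegative coefficients. Call $S\subseteq\V$ \emph{closed} if no $a_i$ with $i\notin S$ contains a monomial in the variables $z_j$, $j\in S$, alone. Intersections of closed sets are closed.

\begin{lemma}[Supports]\label{lem:supp}
If $z(0)\ge0$, then $z(t)\ge0$ for all $t>0$, and its support is the smallest closed set containing that of $z(0)$. Each nonempty closed set supports a nonnegative equilibrium of any prescribed mass $\one^\top z>0$.
\end{lemma}

\begin{proof}
The orthant is invariant because $\dot z_i\ge0$ where $z\ge0$ and $z_i=0$. Conservation makes solutions global. The field is tangent to the face of a closed set, so this face is invariant. With $B_i(t)=\int_0^tb_i(z(s))\,ds$,
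\[
z_i(t)=e^{-B_i(t)}z_i(0)+\int_0^te^{B_i(s)-B_i(t)}a_i(z(s))\,ds .
\]
Hence the set of $i$ with $z_i(t)>0$ for all $t>0$ is closed and contains the initial support. The last claim holds because a nonempty compact convex forward invariant set contains an equilibrium, by Brouwer's theorem.
\end{proof}

For \eqref{eq:lap}, a set is closed if no hyperedge has its tail inside and its head outside. We call $x\in\Delta$ \emph{spreading} if $\V$ is the only closed set containing its support. A trajectory from a spreading state is positive for $t>0$, and any other trajectory stays in a proper face.

In particular, \cite[Theorem 2]{cui} needs a restriction on the initial state, such as $x(0)>0$. For the hypergraph $\{\{1,2,3\},\{3,4,5\}\}$ considered there, every $e_i$ is an equilibrium.

\subsection{Discrepancy of a Tensor}

For a real tensor $E$ of order $m$, let $E[a_1,\dots,a_m]$ be the associated multilinear form. A \emph{slice} of $E$ is a matrix obtained by fixing all indices but two, in any two modes.

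\begin{definition}[Discrepancy]
$\disc(E)$ is the least $\theta$ such that $|\one_S^\top B\one_T|\le\theta\max\{|S|,|T|\}$ for all slices $B$ of $E$ and all $S,T\subseteq\V$.
\end{definition}

\begin{lemma}[Multilinear bounds]\label{lem:multi}
Let $\theta=\disc(E)$. For any vectors $a_1,\dots,a_m$ and any two modes $k\ne l$,
\begin{equation}\label{eq:E1}
|E[a_1,\dots,a_m]|\le4\theta n\|a_k\|_\infty\|a_l\|_\infty\prod_{q\ne k,l}\|a_q\|_1 .
\end{equation}
For $x\in\Delta$ and $i\in\V$,
\begin{equation}\label{eq:E2}
|E[e_i,x,\dots,x]|\le4\theta\|x\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Write a vector $u$ as $\int_0^{\|u\|_\infty}(\one_{\{u>s\}}-\one_{\{u<-s\}})\,ds$, and $v$ likewise. Since $\max\{|S|,|T|\}\le|S|+|T|$, every slice satisfies
\[
|u^\top Bv|\le2\theta(\|u\|_1\|v\|_\infty+\|u\|_\infty\|v\|_1).
\]
Summing over the other indices gives \eqref{eq:E1}, and gives \eqref{eq:E2} when the free modes are $2$ and $3$.
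\end{proof}

\section{Global Convergence without Detailed Balance}

\subsection{Inflow Dominance}

\begin{definition}[Inflow dominance]
The tensor $\R$ is \emph{inflow dominant} at $x^*\in\Delta^\circ$ if $f(x^*)=0$ and
\begin{equation}\label{eq:dom}
\partial_Kf_i(x^*)\ge0
\end{equation}
for all $i$ and all $K\in(\V\setminus\{i\})^s$ with $1\le s\le m-2$.
\end{definition}

Inequality \eqref{eq:dom} reads $\partial_Kg_i(x^*)\ge x_i^*\partial_K\lambda_i(x^*)$. Thus, at $x^*$, the inflow of a node responds to the other nodes at least as strongly as its outflow. For $s=m-1$ the inequality is automatic, since $\lambda_i$ has degree $m-2$. We write $J=Df(x^*)$.

\begin{thm}[Global convergence]\label{thm:main}
Let $\R$ be inflow dominant at $x^*\in\Delta^\circ$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every trajectory of \eqref{eq:lap} in $\Delta^\circ$ converges to $x^*$.
\item[(b)] $x^*$ is the only equilibrium in $\Delta^\circ$.
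\item[(c)] For each nonempty $S\subsetneq\V$ there are $i\notin S$ and $K\in S^s$, $1\le s\le m-1$, with $\partial_Kf_i(x^*)>0$.
\end{enumerate}
In this case $x^*$ is stable, and its basin in $\Delta$ is exactly the set of spreading states. If $J$ is irreducible, then (a)--(c) hold and each trajectory in the basin converges exponentially.
\end{thm}

\begin{proof}
Fix $\beta>0$. By Taylor's formula and homogeneity, $f_i(\beta x^*+z)=a_i(z)-z_ib_i(z)$ for a polynomial $b_i$, where
\begin{equation}\label{eq:taylor}
a_i(z)=\sum_{s=1}^{m-1}\frac{\beta^{m-1-s}}{s!}\sum_{K\in(\V\setminus\{i\})^s}\partial_Kf_i(x^*)\,z_K .
\end{equation}
So $z=x-\beta x^*$ solves a system of the form \eqref{eq:pos}. Condition (c) says that $\V$ is its only nonempty closed set, whatever the value of $\beta$.

By Lemma~\ref{lem:supp}, the function $\beta(x):=\min_ix_i/x_i^*$ is nondecreasing along trajectories. The vector $x-\beta(x)x^*$ is nonnegative with mass $1-\beta(x)$, so
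\begin{equation}\label{eq:beta}
\|x-x^*\|_1\le2(1-\beta(x)).
\end{equation}
Hence $x^*$ is stable.

Clearly (a) implies (b). If (c) fails for $S$, Lemma~\ref{lem:supp} gives an equilibrium $\frac12x^*+z$ with $z\ge0$ of mass $\frac12$ supported in $S$. It lies in $\Delta^\circ$ and differs from $x^*$ outside $S$. So (b) implies (c).

Assume (c), let $x(0)>0$, and put $\beta_\infty=\lim_{t\to\infty}\beta(x(t))>0$. Let $y$ be an $\omega$-limit point. Then $\beta=\beta_\infty$ along the forward orbit of $y$. If $\beta_\infty<1$, the vector $y-\beta_\infty x^*$ is nonnegative and nonzero. By Lemma~\ref{lem:supp} and (c), it is strictly positive at all later times, which forces $\beta>\beta_\infty$. This contradiction shows $\beta_\infty=1$, and \eqref{eq:beta} gives (a). The basin is then given by Lemma~\ref{lem:supp}, applied to \eqref{eq:lap}.

If $J$ is irreducible, (c) holds with $s=1$. Being Metzler with $\one^\top J=0$, the matrix $J$ generates an irreducible Markov chain. It is therefore Hurwitz on $\one^\perp$, which gives the exponential rate.
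\end{proof}

The minimum ratio is a familiar Lyapunov function in consensus theory \cite{lin}. The observation that $x-\beta x^*$ solves a positive system was made for Metzler tensors in \cite[Proposition 1]{cuilap}. Here signs are needed only at one point. No bound on the maximum ratio is needed, because mass is conserved.

\subsection{Consequences and Examples}

For memory of length two, a local test decides a global question.

\begin{cor}[Order three]\label{cor:three}
Let $m=3$, and let $x^*\in\Delta^\circ$ be an equilibrium at which $J$ is Metzler. Then all trajectories in $\Delta^\circ$ converge to $x^*$ if and only if $J$ is irreducible.
\end{cor}

\begin{proof}
For $m=3$, \eqref{eq:dom} says that $J$ is Metzler, so sufficiency follows from Theorem~\ref{thm:main}. Suppose that $J_{ij}=0$ for $i\notin S$, $j\in S$, where $\emptyset\ne S\subsetneq\V$. Put $z=x^*|_S$. Since $Jx^*=0$ and $\one^\top J=0$, the opposite block of $J$ also vanishes, and $Jz=0$. As $f$ is quadratic, $f(x^*\pm z)=f(z)$. Now $f_i(z)\ge0$ for $i\notin S$, and $f_i(x^*-z)\ge0$ for $i\in S$, because the $i$-th entry of the argument is zero. Thus $f(z)\ge0$, and conservation gives $f(z)=0$. So $x^*+z$, normalized, is a second positive equilibrium.
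\end{proof}

The first part of the next result contains \cite[Theorem 2]{cui}, since summing \eqref{eq:db} over $j$ gives its hypothesis. The second part says that a closure which is exact at stationarity finds the correct limit from every initial state.

\begin{cor}[Balanced tensors]\label{cor:bal}
Let $x^*\in\Delta^\circ$.
\begin{enumerate}
\item If $\sum_jr_{ijI}x_j^*=\rho_{iI}x_i^*$ for all $i,I$ and $\mathcal G_R$ is strongly connected, then every trajectory from a spreading state converges exponentially to $x^*$.
\item If the chain with memory is irreducible and has stationary law $(x^*)^{\otimes(m-1)}$, then every trajectory in $\Delta$ converges exponentially to $x^*$.
\end{enumerate}
\end{cor}

\begin{proof}
In case 2, stationarity at the history $(i,I)$ reads $\sum_jr_{iIj}x_j^*=\rho_{iI}x_i^*$. Put $\hat r_{ijI}=r_{ijI}$ in case 1 and $\hat r_{ijI}=r_{iIj}$ in case 2. In both cases
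\[
f_i(x)=\sum_{j,I}\hat r_{ijI}\,x_j^*\,x_I\Big(\frac{x_j}{x_j^*}-\frac{x_i}{x_i^*}\Big).
\]
For $z_i=0$ this gives $f_i(x^*+z)=\sum_{j,I}\hat r_{ijI}z_j(x^*+z)_I$, which has nonnegative coefficients. So $\R$ is inflow dominant, and
\begin{equation}\label{eq:J}
J_{ij}=\sum_I\hat r_{ijI}x_I^*\qquad(j\ne i).
\end{equation}
In case 1, $J$ is irreducible because $\mathcal G_R$ is strongly connected. In case 2, suppose that a nonempty $S\subsetneq\V$ is closed, or that $J_{ij}=0$ for all $i\notin S$, $j\in S$. Then the chain cannot leave $S^{m-1}$, a contradiction. So $J$ is irreducible and every state is spreading. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{example}[Beyond complex balance]
Let $n=m=3$, with $r_{121}=r_{231}=r_{133}=1$, $r_{313}=2$, and all other entries zero. Then
\begin{gather*}
\dot x_1=x_1x_2-2x_1x_3+x_3^2,\\
\dot x_2=x_1(x_3-x_2),\qquad \dot x_3=x_3(x_1-x_3).
\end{gather*}
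At $x^*=\one/3$ the nonzero off-diagonal entries of $J$ are $J_{12}=J_{23}=J_{31}=1/3$. By Corollary~\ref{cor:three}, $x^*$ attracts $\Delta^\circ$. If a complex-balanced network generated this field, $\sum_ix_i\ln x_i$ would be nonincreasing \cite{horn}. But its derivative tends to $\frac29\ln2>0$ as $x\to(\frac23,\frac13,0)$.
\end{example}

\begin{remark}
For the all-one tensor, the inequalities \eqref{eq:dom} are strict and $J$ is invertible on $\one^\perp$. By the implicit function theorem, Theorem~\ref{thm:main} applies to all nearby tensors, whereas \eqref{eq:db} holds only on a null set. The equivalence of (a)--(c) also holds for a sum of fields of different orders that are inflow dominant at the same $x^*$, as in \cite{zhang}: one adds the polynomials \eqref{eq:taylor}.
\end{remark}

\begin{remark}
The inequalities with $s\ge2$ cannot be dropped. For $n=2$ and $m=4$, the field
\[
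f_1=-f_2=(x_2-x_1)(x_2-2x_1)(x_2-3x_1)
\]
has the form \eqref{eq:lap}. Its Jacobian at $\one/2$ is irreducible and Metzler, yet it has three equilibria in $\Delta^\circ$.

Also, complex balance does not imply inflow dominance. The tensor whose nonzero entries are $r_{312}=r_{423}=r_{134}=r_{241}=1$ is complex balanced and has $\partial_4f_3<0$ on $\Delta^\circ$. The next subsection allows references of either kind.
\end{remark}

\subsection{A Robustness Margin Independent of the Dimension}

Bars denote the objects in \eqref{eq:lap} that belong to a tensor $\bar\R$.

\begin{definition}[Reference tensor]
Let $W,A\ge1$. We call $\bar\R$ a \emph{$(W,A)$-reference} if its entries lie in $[\frac1{Wn},\frac Wn]$ and there is $x^*\in\Delta$ such that all its trajectories in $\Delta$ satisfy
\begin{equation}\label{eq:H}
\|\bar x(t)-x^*\|_1\le Ae^{-t/A}\|\bar x(0)-x^*\|,\qquad t\ge0 .
\end{equation}
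\end{definition}

The factor $1/n$ only fixes the unit of time. The entry bounds give $\frac1W\le n\bar g_i,\bar\lambda_i\le W$ on $\Delta$. So every equilibrium in $\Delta$, and in particular $x^*$, satisfies
\begin{equation}\label{eq:xstar}
W^{-2}\le nx_i^*\le W^2 .
\end{equation}

\begin{lemma}[Sources of references]\label{lem:ref}
Let the entries of $\bar\R$ lie in $[\frac1{Wn},\frac Wn]$, and let $x^*\in\Delta^\circ$. Then \eqref{eq:H} holds with $A=A(m,W)$ in each of these cases:
\begin{enumerate}
\item $\bar\R$ is inflow dominant at $x^*$ and $\partial_j\bar f_i(x^*)\ge\frac1{Wn}$ for $j\ne i$. By \eqref{eq:J}, this includes detailed balance and both cases of Corollary~\ref{cor:bal}.
\item $\bar\R$ is complex balanced at $x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\beta=\beta(\bar x(t))$ and $z=\bar x-\beta x^*$, and let $z_i=0$. Keep the terms $s=1$ and $s=m-1$ of \eqref{eq:taylor}; the latter equals $\bar g_i(z)$. This gives
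\[
\bar f_i(\bar x)\ge\frac{\beta^{m-2}(1-\beta)+(1-\beta)^{m-1}}{Wn}\ge\frac{2^{3-m}(1-\beta)}{Wn}.
\]
By \eqref{eq:xstar}, $1-\beta$ decays at rate at least $2^{3-m}W^{-3}$, from a value at most $W^2\|\bar x(0)-x^*\|$. Now use \eqref{eq:beta}.

2) We follow the entropy computation of \cite{horn}. The trajectory is positive for $t>0$. Put $u_i=\bar x_i/x_i^*$, $V=\sum_i\bar x_i\ln u_i$, and $\Psi(a,b)=a\ln(a/b)-a+b\ge0$. Complex balance gives $\sum_{i,j,I}\bar r_{ijI}x_j^*\bar x_I(u_i-u_j)=0$. Hence, by \eqref{eq:xstar},
\begin{align*}
\dot V&=-\sum_{i,j,I}\bar r_{ijI}x_j^*\bar x_I\Psi(u_j,u_i)\\
&\le-W^{-3}\sum_{i,j}x_i^*x_j^*\Psi(u_j,u_i)\le-W^{-3}V .
\end{align*}
For the last step, the double sum equals $V-\sum_ix_i^*\ln u_i$, which is at least $V$ by Jensen's inequality. Also
\[
V(0)\le\sum_i\frac{(\bar x_i(0)-x_i^*)^2}{x_i^*}\le W^2\|\bar x(0)-x^*\|^2 .
\]
Pinsker's inequality $\|\bar x-x^*\|_1^2\le2V$ finishes the proof.
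\end{proof}

\begin{thm}[Robust global convergence]\label{thm:robust}
There are $\theta_0,c,C>0$, depending only on $m,W,A$, with the following property. Let $\bar\R$ be a $(W,A)$-reference, and let $\R\ge0$ satisfy $\theta:=\disc(\R-\bar\R)\le\theta_0$. Then \eqref{eq:lap} has exactly one equilibrium $\hat x\in\Delta^\circ$, and $\|\hat x-x^*\|\le C\theta$. Every trajectory in $\Delta$ with $x(0)\ge\varepsilon\one$, $\varepsilon>0$, satisfies
\begin{equation}\label{eq:rate}
\|x(t)-\hat x\|\le C\varepsilon^{-C}e^{-ct},\qquad t\ge0 .
\end{equation}
The basin of $\hat x$ in $\Delta$ is the set of spreading states.
\end{thm}

The two fields need not be close on $\Delta$: the system \eqref{eq:lap} may have boundary equilibria, while the reference has none. We first show that mass cannot stay concentrated on few nodes, and only then compare the flows.

\begin{proof}
Put $E=\R-\bar\R$ and $H=16W^2$, and take $\theta_0\le1/(2048W^3)$. Then $8\theta H\le\frac1{16W}$. Note that $\varepsilon\le1/n$. Below, $C$ denotes constants depending only on $m,W,A$.

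\emph{Step 1: half of the mass spreads out.} Define
\[
\ell(t)=\min\Big\{\varepsilon e^{t/(16W)},\frac H{2n}\Big\},\qquad y_i(t)=\min\{x_i(t),\ell(t)\},
\]
and let $Y=\|y\|_1$ and $h=Y-n\ell/H$. We claim that $h\ge0$ for all $t$.

We have $h(0)>0$. If the claim fails, consider the time $\inf\{t:h(t)<0\}$. At this time $Y=n\ell/H\le\frac12$. There is a partition $\V=T\cup U$, with $x_i\ge\ell$ on $T$ and $x_i\le\ell$ on $U$, for which the right derivative of $h$ is
\begin{equation}\label{eq:hdot}
\dot h=\sum_{i\in U}f_i(x)+|T|\dot\ell-\frac{n\dot\ell}H\ge\sum_{i\in U}f_i(x)-\frac Y{16W}.
\end{equation}
From $|T|\ell\le Y$ we get $|T|\le n/H$ and $|U|\ge n/2$. Also $\|x|_U\|_1\le Y$, so $\|x|_T\|_1\ge\frac12$. The net flow into $U$ is
\[
\sum_{i\in U}f_i=\R[\one_U,x|_T,x,\dots,x]-\R[\one_T,x|_U,x,\dots,x].
\]
In the first term, replace $x$ by $y\le x$ in mode $3$, which can only lower it. Then write $\R=\bar\R+E$ and apply \eqref{eq:E1} in modes $1,3$. In the second term, apply \eqref{eq:E1} in modes $1,2$. Since $n\ell=HY$, we obtain
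\begin{align*}
\R[\one_U,x|_T,x,\dots,x]&\ge\frac Y{4W}-4\theta HY,\\
\R[\one_T,x|_U,x,\dots,x]&\le\frac{WY}H+4\theta HY .
\end{align*}
The net flow is thus at least $Y/(8W)$. By \eqref{eq:hdot}, $\dot h>0$, a contradiction.

Consequently, for $t\ge t_1:=16W\ln\frac H{2n\varepsilon}$, we have $\|y\|_1\ge\frac12$ and $\|y\|_\infty\le\frac H{2n}$.

\emph{Step 2: the peaks decay.} For $t\ge t_1$, \eqref{eq:E1} in modes $1,3$ gives, for every $i$,
\[
\lambda_i(x)\ge\R[\one,e_i,y,x,\dots,x]\ge\frac1{2W}-2\theta H\ge\frac1{4W}.
\]
By \eqref{eq:E2}, $ng_i(x)\le W+4\theta\|x\|$. So the right derivative of $q=\|x\|$ is at most $W-q/(8W)$. Since $q(t_1)\le n$, the trajectory lies in
\[
\Omega:=\{x\in\Delta:\|x\|\le9W^2\}
\]
at time $t_2:=t_1+8W\ln n\le C+C\ln(1/\varepsilon)$.

On $\Omega$, Lemma~\ref{lem:multi} bounds both $n|g_i-\bar g_i|$ and $|\lambda_i-\bar\lambda_i|$ by $36W^2\theta\le\frac1{2W}$. Hence $0<ng_i\le2W$ and $\lambda_i\ge\frac1{2W}$ there. Therefore $f_i>0$ where $x_i=0$, and $f_i<0$ where $nx_i=9W^2$. The compact convex set $\Omega$ is thus forward invariant and contains an equilibrium $\hat x$, which is positive. It is forward invariant for $\bar f$ as well, and it contains $x^*$.

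\emph{Step 3: the flows are close on $\Omega$.} We have
\[
f_i(x)-\bar f_i(x)=E[e_i,x,\dots,x]-x_iE[\one,e_i,x,\dots,x].
\]
Let $x\in\Omega$, and replace one argument $x$ in either form by a vector $a$. For the first form, apply \eqref{eq:E1} in the mode of $a$ and in another mode containing $x$; one exists because $m\ge3$. This bounds it by $36W^2\theta\|a\|/n$. For the second form, use mode $1$ and the mode of $a$, which gives the bound $4\theta\|a\|$. Hence, in $\|\cdot\|$ and its induced norms,
\[
\|f-\bar f\|+\|Df-D\bar f\|\le C\theta\quad\text{on }\Omega .
\]
The entry bounds on $\bar\R$ give $\|D\bar f\|+\|D^2\bar f\|\le C$ on $\Omega$.

Let $\phi_t$ and $\bar\phi_t$ be the two flows. Apply Gr\"onwall's inequality to them and to their variational equations. For each $\tau>0$ we get $C_1=C_1(m,W,\tau)\ge1$ such that, for $x\in\Omega$,
\begin{align}
\|\phi_\tau(x)-\bar\phi_\tau(x)\|&\le C_1\theta,\label{eq:C0}\\
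\|D\phi_\tau(x)-D\bar\phi_\tau(x^*)\|&\le C_1(\theta+\|x-x^*\|).\label{eq:C1}
\end{align}

\emph{Step 4: contraction.} For a reference trajectory, $w=\bar x-x^*$ satisfies $\dot w_i=-\bar\lambda_i(\bar x)w_i+\eta_i$, where
\[
\eta_i=\bar g_i(\bar x)-\bar g_i(x^*)-x_i^*\big(\bar\lambda_i(\bar x)-\bar\lambda_i(x^*)\big).
\]
The entry bounds and \eqref{eq:xstar} give $\|\eta\|\le2mW^3\|w\|_1$. Using $\bar\lambda_i\ge1/W$ and \eqref{eq:H}, we find
\[
\frac{\|w(t)\|}{\|w(0)\|}\le e^{-t/W}+2mW^3A\int_0^te^{-(t-s)/W-s/A}\,ds .
\]
Fix $\tau=\tau(m,W,A)$ at which the right side is at most $\frac14$. Then $\|\bar\phi_\tau(x)-x^*\|\le\frac14\|x-x^*\|$ on $\Delta$. As $x^*\in\Delta^\circ$, the derivative $D\bar\phi_\tau(x^*)$ has norm at most $\frac14$ on $\one^\perp$.

Let $\delta=1/(8C_1)$, and decrease $\theta_0$ so that $C_1\theta_0\le\delta/4$. By \eqref{eq:C0},
\begin{equation}\label{eq:step}
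\|\phi_\tau(x)-x^*\|\le\tfrac14\|x-x^*\|+C_1\theta,\qquad x\in\Omega .
\end{equation}
So $\phi_\tau$ maps the convex set $\Omega_\delta=\{x\in\Omega:\|x-x^*\|\le\delta\}$ into itself, and it brings all of $\Omega$ into $\Omega_\delta$ within $C$ iterations. By \eqref{eq:C1}, it contracts distances in $\Omega_\delta$ by the factor $\frac12$. Taking $x=\hat x$ in \eqref{eq:step} gives $\|\hat x-x^*\|\le\frac43C_1\theta$, so $\hat x\in\Omega_\delta$. Since $\|Df\|\le C$ on $\Omega$, it follows that $\|\phi_t(x)-\hat x\|\le Ce^{-ct}$ for all $x\in\Omega$ and $t\ge0$.

Together with the bound on $t_2$, this proves \eqref{eq:rate} for $t\ge t_2$. For $t\le t_2$ use $\|x(t)-\hat x\|\le n\le1/\varepsilon$. Uniqueness follows from \eqref{eq:rate}, and the basin from Lemma~\ref{lem:supp}.
\end{proof}

\section{Application: Random Directed Hypergraphs}
\label{sec:random}

We now delete most hyperedges of a reference tensor. Earlier work on random reaction networks concerns, for instance, deficiency zero \cite{anderson} and multistationarity \cite{joshi}. The passage from expansion to global convergence has an analogue for Kuramoto oscillators \cite{abdalla}.

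\begin{definition}[Random subhypergraph]
Let $\bar\R$ be a $(W,A)$-reference and $0<p\le1$. The tensor $\R_p$ has entries $\xi_{i_1\cdots i_m}\bar r_{i_1\cdots i_m}/p$, where the $n^m$ variables $\xi$ are independent and Bernoulli with mean $p$.
\end{definition}

Dividing by $p$ only rescales time, and $np$ is the mean number of heads per tail. The reference with all entries $1/n$ gives the unweighted Erd\H{o}s--R\'enyi directed hypergraph, with repeated nodes allowed. The next bound is a union-bound argument of the kind used for sparse random graphs in \cite{feige}.

\begin{lemma}[Discrepancy of a sample]\label{lem:disc}
If $np\ge1$, then $\disc(\R_p-\bar\R)\le(2m+4)W/\sqrt{np}$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Put $D=np$ and $\Gamma=2m+4$. Fix a slice $B$ of $\R_p-\bar\R$ and sets $S,T$ with $s=\max\{|S|,|T|\}\ge1$. Then $Z=\frac DW\one_S^\top B\one_T$ is a sum of independent centered variables bounded by $1$, with total variance at most $v=Ds^2/n$. Bennett's inequality \cite[Theorem 2.9]{blm}, with $(1+u)\ln(1+u)-u\ge\frac u2\ln(1+u)$, gives
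\[
\Pr(|Z|\ge t)\le2(1+t/v)^{-t/2}.
\]
Take $t=\Gamma s\sqrt D$. Since $(1+b/\sqrt D)^{\sqrt D}\ge1+b$ for $b\ge0$, this probability is at most
\[
2(1+\Gamma n/s)^{-\Gamma s/2}\le2(en/s)^{-(m+2)s}.
\]
There are at most $(en/s)^{2s}$ such pairs $S,T$, and $(en/s)^s\ge en$. Summing over $s\le n$ and the $\binom m2n^{m-2}$ slices bounds the failure probability by $m^2n^{m-1}(en)^{-m}\le1/n$.
\end{proof}

\begin{thm}[Thresholds]\label{thm:random}
Fix $m,W,A$. For each $n$, consider \eqref{eq:lap} with $\R=\R_p$, for some $(W,A)$-reference and some $p=p(n)$.
\begin{enumerate}
\item There is $D_0=D_0(m,W,A)$ such that, if $np\ge D_0$, the conclusions of Theorem~\ref{thm:robust} hold with probability at least $1-1/n$, with $\|\hat x-x^*\|\le C/\sqrt{np}$.
\item The probability that one positive equilibrium attracts all of $\Delta$ is
\[
\big(1-(1-p)^{n-1}\big)^n+o(1)\qquad(n\to\infty).
\]
For $np=\ln n+b$ with $b$ fixed, it tends to $e^{-e^{-b}}$.
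\item If $np\to0$, then with probability $1-o(1)$ there are no $\hat x\in\Delta^\circ$ and $c,C>0$ for which \eqref{eq:rate} holds for all positive initial states. Thus the order $1/n$ in part 1 is optimal for that estimate.
\end{enumerate}
\end{thm}

\begin{proof}
1) Combine Lemma~\ref{lem:disc} and Theorem~\ref{thm:robust}.

2) Let $\mathcal A$ be the event that no singleton is closed. The $n$ events involved are independent, so $\Pr(\mathcal A)=(1-(1-p)^{n-1})^n$. Convergence on all of $\Delta$ requires $\mathcal A$, because $e_j$ is an equilibrium when $\{j\}$ is closed. If $np\le\frac34\ln n$, then $\Pr(\mathcal A)=o(1)$ and we are done.

Let $np>\frac34\ln n$. A given set of size $s$ is closed with probability $(1-p)^{s^{m-1}(n-s)}\le e^{-ps^2(n-s)}$. For $2\le s\le n-2$ we have $s(n-s)\ge2(n-2)$. So the expected number of closed sets of sizes $2,\dots,n-1$ is at most
\[
\sum_{s\ge2}\big(e^4n^{-1/2}\big)^s+ne^{-p(n-1)^2}=o(1).
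\]
Outside an event of probability $o(1)$, therefore, $\mathcal A$ implies that every state is spreading, and part 1 applies.

3) With probability $1-o(1)$ the set $\{1\}$ is closed. Then $e_1$ is an equilibrium, and $\partial_1g_i(e_1)=(m-1)g_i(e_1)=0$ for $i\ne1$. In the coordinates $x_2,\dots,x_n$ on $\Delta$, the linearization at $e_1$ is
\[
N_{ik}=\partial_kg_i(e_1)-\delta_{ik}\lambda_i(e_1).
\]
Draw an arc $k\to i$, loops included, when $\partial_kg_i(e_1)>0$. The arcs are independent, each with probability at most $(m-1)p$. The expected number of directed cycles is at most $\sum_{q\ge1}((m-1)np)^q=o(1)$. So, with probability $1-o(1)$, $N$ is triangular after reordering and has nonpositive diagonal.

On this event, suppose that \eqref{eq:rate} holds for some $\hat x,c,C$, and fix $0<\kappa<c/C$. In a suitable norm, the distance to $e_1$ grows at rate at most $\kappa$ within a small neighborhood of $e_1$. We may take this neighborhood at positive distance from $\hat x$. As $\varepsilon\to0$, the trajectory from $(1-n\varepsilon)e_1+\varepsilon\one$ stays in it until time $\kappa^{-1}\ln(1/\varepsilon)-O(1)$. At that time the right side of \eqref{eq:rate} is $O(\varepsilon^{c/\kappa-C})$, which tends to zero. This is a contradiction.
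\end{proof}

\begin{remark}
For fixed $np=D\ge D_0$, these networks are not weakly reversible, with probability $1-o(1)$. To see this, let $I=(1,\dots,1)$ and $2\le i\le n/2$. Consider the event that some hyperedge $(i,j,I)$ with $j>n/2$ is present, while no hyperedge has a rearrangement of $(i,I)$ as its tail. These events are independent, and their probabilities are bounded below as $n\to\infty$. When one occurs, $\{i,I\}$ is produced and never consumed. So the hypotheses of \cite[Theorem 2]{cui}, of the global attractor theorem, and of the permanence theorem \cite{oai2} all fail for the network, yet every positive trajectory converges.
\end{remark}

\section{Conclusion}

Detailed balance can be replaced by inequalities at a single equilibrium. Under them, convergence of all positive trajectories is equivalent to a finite connectivity condition. For exponentially stable tensors with comparable positive entries, convergence also persists, with high probability, after all but a fraction of order $1/n$ of the hyperedges are deleted at random. Part 3 of Theorem~\ref{thm:random} concerns only the rate estimate, and we do not know whether positive trajectories still converge for much smaller $p$. It also remains open to what extent the lower bound on the entries of the reference can be removed.

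\end{document}
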